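# TAKING TURNS IN A FRACTIONAL STOCHASTIC DIFFERENTIAL GAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Poor studied a game in which players with power utilities steer one state through Wick–Itô integrals against a fractional Brownian motion with $H>1/2$. They found an equilibrium only when the terminal risk aversions agree. This paper asks what happens when the players disagree but take turns, using open-loop volatility controls and terminal pay-offs. If control passes between different risk aversions finitely often, the first-order conditions determine a unique terminal state, which is lognormal and is given by a Riesz condenser problem. If it passes infinitely often, at times increasing to the horizon, uniqueness fails drastically. At zero risk premium, a compactly supported law on $(0,\infty)$ is then the terminal law of an exact Nash equilibrium if and only if its mean is the initial state and its support does not consist of exactly two points. For any premium, under a summability condition on the turns, the lognormal state can be multiplied by an independent factor with any such law of mean one. In the two-player Brownian game, by contrast, the first-order conditions determine the terminal state for every schedule. The equilibria are built by convex integration.

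**1. Introduction.** Few stochastic differential games can be solved once the noise has memory. One exception is the game of Bayraktar and Poor [2], in which $N$ players act on a common state. With zero interest rate and without drift controls, its dynamics are

$$dX_t=\sum_{j=1}^N\beta_j(t)v_j(t)\,(C\,dt+dB^H_t),\qquad X_0=x>0. \tag{1.1}$$

Here $B^H$ is a fractional Brownian motion (fBm) under a measure $\mu$, with $H\in(\frac12,1)$, and the integral is the Wick–Itô integral of [9], [13]. Player $j$ chooses an adapted process $v_j$ to maximize

$$J_j=E_\mu\{X_T^{\gamma_j}/\gamma_j\},\qquad 0<\gamma_j<1. \tag{1.2}$$

According to [2, Theorem 2.2], an equilibrium requires all the $\gamma_j$ to coincide. The reason is that each player can cancel whatever the others do. This step, formula (4.10) of [2], divides by $\beta_j$. We remove that power by letting the $\beta_j$ be indicators of disjoint sets, so that the players take turns. Which equilibria do players with different risk aversions then have?

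For finitely many handovers the first-order conditions select a single lognormal compromise. Our main result concerns infinitely many handovers accumulating at $T$. Even when $C=0$, so that risk earns nothing, strictly risk averse players can then be locked into any lottery with the right mean, compact support in $(0,\infty)$ and at least three outcomes.

The cause is the correlation of the noise across a handover. Let $\zeta_1,\zeta_2$ be normalized increments in two consecutive turns, with correlation $\rho\ne0$. The variable $\sin\lambda(\zeta_1-\rho\zeta_2)$ is independent of $\zeta_2$. Its conditional mean given $\zeta_1$ is exponentially small in $\lambda^2$. Thus the two players can create this risk together, while neither can remove more than a small part of it alone. We correct the small part at later handovers, and keep the total size of the controls finite.

The one-player problem was solved by Hu, Øksendal and Sulem [14]. Work on fractional games after [2] includes linear-quadratic models [16], [19] and maximum principles [11]. Bender and Viitasaari [3] showed that linear backward equations driven by fBm can fail to have solutions, because the quasi-conditional expectation is unbounded. The same unboundedness allows small outcomes to be produced by large controls, which our construction needs. We know of no earlier treatment of the game with turns, or of a comparable description of equilibrium laws.

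Several ideas are borrowed. Correcting an error by faster oscillations is the convex integration of Nash [17], in the form developed in [20], [8]. Concentrating the corrections on small sets is akin to the intermittency of [6]. Alternating constraints on a martingale appear in Aumann and Hart [1], and Eldan [10] embeds a law by letting a measure-valued martingale collapse to a point. The extra risk plays the role of a sunspot [7]. For the limits of Wick integrals as models of trading gains, see [4].

Section 2 states the results and Section 3 collects the calculus. Section 4 proves the uniqueness statements, and Section 5 constructs the equilibria. The Appendix contains the potential theory.

**2. Nash Equilibria in a Linear Game with Turns.** Let $0=t_0<t_1<\cdots$ increase to $T$. Each *turn* $I_k=(t_{k-1},t_k)$ belongs to one player. Let $A_j$ be the union of the turns of player $j$, and put $\beta_j=1_{A_j}$. A finite schedule is included by subdividing its last turn. Write $R_j=1-\gamma_j$, and $R(t)=R_j$ on $A_j$. A time $t_k$ at which $R$ jumps is a *switch*.

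Put $p=1/H$ and $L^p=L^p[0,T]$, with functions extended by zero. Define

$$\mathcal Ug(t)=H(2H-1)\int|t-s|^{2H-2}g(s)\,ds,\qquad \langle g,h\rangle=\int h\,\mathcal Ug\,dt,\qquad |g|_\phi^2=\langle g,g\rangle .$$

By the Hardy–Littlewood–Sobolev inequality, $\mathcal U$ maps $L^p(\mathbb R)$ boundedly into its dual. Let $P_tg=g1_{[0,t]}$, and let $K\in L^p$ solve $\mathcal UK=C$ on $(0,T)$.

As in [2], we work under the measure $\hat\mu$ for which $B_t=Ct+B^H_t$ is an fBm. Expectations and norms refer to $\hat\mu$ unless marked otherwise. Write $B(g)=\int g\,dB$ and

$$\mathcal E(g)=\exp\big(B(g)-\tfrac12\langle g,g\rangle\big),\qquad L=d\mu/d\hat\mu=\mathcal E(K).$$

Let $\delta$ be the divergence operator of $B$, that is, the Wick–Itô integral.

A control $v_j$ is *admissible* if it is progressively measurable for the filtration $(\mathcal F_t)$ of $B$, vanishes off $A_j$, satisfies $E\langle|v_j|,|v_j|\rangle<\infty$, and has $P_tv_j\in\operatorname{Dom}\delta$ for all $t\le T$. Equation (1.1) means $X_t=x+\sum_j\delta(P_tv_j)$. We set $J_j=-\infty$ unless $X_T\ge0$ a.s. As in [2], the state is not constrained before $T$.

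DEFINITION 2.1. *An admissible profile with $X_T\geq0$ is a Nash equilibrium if no player $j$ can increase $J_j$ by changing $v_j$ to another admissible control. The equilibrium is interior if $X_T>0$ and, for every $j$, the variable $Z_j=LX_T^{-R_j}$ is square integrable and satisfies $E\{Z_j\delta(w)\}=0$ whenever $w$ is admissible for $j$ and $\delta(w)$ is bounded.*

These are the first-order conditions. They hold at every equilibrium with $X_T$ bounded away from zero (Lemma 3.2). We will use the following assumption.

**(A)** There is $f\in L^p$ with $\mathcal Uf=C/R$ a.e. on $(0,T)$.

This is a condenser problem: each set $A_j$ is held at the potential $C/R_j$. By Corollary 7.2, (A) holds if $C=0$, if there are finitely many switches, or if $\sum_k|I_k|^{1-H}<\infty$.

THEOREM 2.2. *Under (A), the controls $v_j(t)=1_{A_j}(t)\,xf(t)\mathcal E(P_tf)$ form an interior Nash equilibrium with terminal state $X^*=x\mathcal E(f)$. If there are finitely many switches, every interior equilibrium has terminal state $X^*$.*

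The main result is the following.

THEOREM 2.3. *Assume (A), and suppose that there are infinitely many switches. Let $\nu$ be a probability measure of mean one whose support is a compact subset of $(0,\infty)$ with at least three points. Then there is an interior Nash equilibrium with*

$$X_T=X^*Y,$$

*where, under both $\mu$ and $\hat\mu$, the factor $Y$ has law $\nu$ and is independent of $(X^*,L)$. Its controls satisfy, for all $j$ and all $2\le q<\infty$,*

$$E\|v_j\|_{p}^q+\sup_{t\le T}E|\delta(P_tv_j)|^q<\infty. \tag{2.1}$$

COROLLARY 2.4. *Suppose that there are infinitely many switches.*

(i) *Let $C=0$. A law with compact support in $(0,\infty)$ is the law of $X_T$ in some Nash equilibrium if and only if its mean is $x$ and its support does not consist of exactly two points.*

(ii) *Assume (A), $N=2$ and $\gamma_1<\gamma_2$. Let $J_1^*,J_2^*$ be the pay-offs at $X^*$. Then $(p_1J_1^*,p_2J_2^*)$ is an equilibrium pay-off whenever*

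$$0<p_1<1,\qquad p_1^{\gamma_2/\gamma_1}<p_2<p_1^{(1-\gamma_2)/(1-\gamma_1)}.$$

In particular, both pay-offs in (ii) can be arbitrarily close to zero. The next statement shows that, for two players, the memory of the noise is responsible.

PROPOSITION 2.5. *Let $H=\frac12$ and $N=2$, with square integrable Itô integrands as controls, $K=C$ and $f=C/R$. For every schedule, every interior equilibrium has terminal state $x\mathcal E(f)$.*

*Remark*: The strategy space of [2] is a completion, normed by the $L^2$ norm of the integral. The controls we construct are limits of smooth adapted processes in that norm. Their optimality rests on an orthogonality relation that passes to $L^2$ limits, so they remain equilibria after such a completion.

**3. Fractional Noise Calculus.** We use standard facts from [18, Chapters 1 and 5]. Let $\mathcal H$ be the completion of $L^p$ under $|\cdot|_\phi$. Extend $B$ linearly, and $\langle\cdot,\cdot\rangle$ bilinearly, to complex functions. With $D$ the Malliavin derivative,

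$$\mathcal E(g)\mathcal E(h)=e^{\langle g,h\rangle}\mathcal E(g+h),\qquad E\,\mathcal E(g)=1,\qquad D\mathcal E(g)=\mathcal E(g)g .$$

For each $q<\infty$, the map $g\mapsto\mathcal E(g)$ into the Sobolev space $\mathbb D^{1,q}$ is Lipschitz on bounded sets. The variables $\mathcal E(P_tu)$, $u\in L^p$, are total in $L^2(\mathcal F_t)$.

For $q\ge2$ and a process $w$, not necessarily adapted, put

$$[w]_q=\Big(\int_0^T\|w_t\|_{\mathbb D^{1,q}}^p\,dt\Big)^{1/p},\qquad \|w\|_{(q)}=\big\|\,\|w\|_p\big\|_{L^q}+\sup_{S}\|\delta(1_Sw)\|_{L^q},$$

where $S$ ranges over Borel subsets of $[0,T]$. The Hardy–Littlewood–Sobolev and Minkowski inequalities bound the norm of $1_Sw$ in $\mathbb D^{1,q}(\mathcal H)$ by a multiple of $[w]_q$. Since $\delta:\mathbb D^{1,q}(\mathcal H)\to L^q$ is continuous,

$$\|w\|_{(q)}\le c_q[w]_q. \tag{3.1}$$

Let $\mathcal X$ be the algebra spanned by the linearly independent variables $\mathcal E(g)$, with $g$ a complex function in $L^p$. Define a linear map $V$ from $\mathcal X$ to adapted processes by

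$$V\mathcal E(g)(t)=g(t)\mathcal E(P_tg).$$

It sends real variables to real processes, and $[VF]_q<\infty$ for $F\in\mathcal X$. Moreover

$$\delta\big(1_{(s,t)}V\mathcal E(g)\big)=\mathcal E(P_tg)-\mathcal E(P_sg). \tag{3.2}$$

Indeed, the expectation of either side against $\mathcal E(u)$ is $\int_s^tg(r)\,\mathcal Uu(r)e^{\langle P_rg,u\rangle}dr$. In particular $F=EF+\delta(VF)$ for $F\in\mathcal X$.

Let $\mathcal N_j$ be the closed subspace of $L^2(\hat\mu)$ orthogonal to $\delta(w)$ for all admissible controls $w$ of player $j$.

LEMMA 3.1. *Let $Z=\sum_hc_h\mathcal E(h)\in\mathcal X$. Suppose that, for a.e. $t\in A_j$,*

$$\sum_hc_h\,\mathcal Uh(t)\,e^{\langle h,u\rangle}=0\quad\text{for all }u\in L^p\text{ vanishing after }t. \tag{3.3}$$

*Then $Z\in\mathcal N_j$.*

*Proof.* Put $Q_t=\sum_h c_h\,\mathcal Uh(t)\mathcal E(h)$. Condition (3.3) says that $E\{Q_t|\mathcal F_t\}=0$. Hence $E\{Z\delta(w)\}=E\langle DZ,w\rangle=\int_{A_j}E\{Q_tw_t\}dt=0$. Fubini's theorem applies because $\langle|h|,|w|\rangle$ is square integrable. $\square$

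LEMMA 3.2. *An admissible profile with $X_T>0$ and $Z_j\in\mathcal N_j$ for all $j$ is an interior equilibrium. A Nash equilibrium with $X_T$ bounded away from zero is interior.*

*Proof.* A deviation by $j$ replaces $X_T$ with $X_T+\delta(w)$, where $w$ is admissible for $j$. By concavity, it raises $J_j$ by at most $E\{Z_j\delta(w)\}=0$. For the second claim, differentiate the pay-off of $X_T+\varepsilon\delta(w)$ at $\varepsilon=0$, with $\delta(w)$ bounded. $\square$

**4. Proof of Theorem 2.2 and Proposition 2.5.** Put $f_j=K-R_jf$. Then, for some constants $c_j>0$,

$$L(X^*)^{-R_j}=c_j\mathcal E(f_j),\qquad \mathcal Uf_j=0\ \text{ a.e. on }A_j. \tag{4.1}$$

Lemma 3.1 gives $\mathcal E(f_j)\in\mathcal N_j$. The existence statement follows from (3.2) and Lemma 3.2.

For uniqueness, take an interior equilibrium and put $Y=X_T/X^*$. Write $\mathsf SF(u)=E\{F\mathcal E(u)\}$. For $F\in L^r(\hat\mu)$ with $r>1$, this transform is continuous and determines $F$.

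Let $(s,t)$ be a turn of player $j$, and let $u\in L^p$. By (3.2), the real and imaginary parts of $1_{(s,t)}V\mathcal E(\mathrm iu)$ are admissible controls with bounded integrals. Therefore $\mathsf SZ_j(\lambda P_tu)=\mathsf SZ_j(\lambda P_su)$ for imaginary $\lambda$, and by analyticity for $\lambda=1$.

By (4.1), $Y^{-R_j}\in L^r(\hat\mu)$ for $r<2$, and

$$\mathsf SZ_j(u)=c_je^{\langle f_j,u\rangle}\Theta_j(u),\qquad\text{where }\ \Theta_j(u)=\mathsf S(Y^{-R_j})(f_j+u).$$

Since $\langle f_j,P_tu\rangle=\langle f_j,P_su\rangle$, we obtain

$$\Theta_j(P_tu)=\Theta_j(P_su). \tag{4.2}$$

Let $\Pi_s$ be the orthogonal projection in $\mathcal H$ whose kernel is the closure of the functions supported in $[s,T]$. Let $\mathcal D_s$ be generated by the variables $B(\Pi_sg)$. Then $\mathsf S(E\{F|\mathcal D_s\})=\mathsf SF\circ\Pi_s$. Thus $F$ is $\mathcal D_s$-measurable exactly when $\mathsf SF$ is invariant under translation by functions supported in $[s,T]$. It follows that, for any one $j$,

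$$Y\text{ is }\mathcal D_s\text{-measurable}\iff\Theta_j(u)=\Theta_j(P_su)\ \text{ for all }u\in L^p. \tag{4.3}$$

Suppose that no switch occurs after $t_m$. The owners of the later turns share one function $\Theta_j$. Applying (4.2) to these turns and using $P_{t_k}u\to u$, we see from (4.3) that $Y$ is $\mathcal D_{t_m}$-measurable.

Next, if $Y$ is $\mathcal D_{t_k}$-measurable, then (4.2) and (4.3) for the owner of $I_k$ show that it is $\mathcal D_{t_{k-1}}$-measurable. Since $\mathcal D_0$ is trivial, $Y$ is constant. Finally $EX_T=x=EX^*$ gives $Y=1$. $\square$

*Proof of Proposition 2.5.* Now $f_j$ itself vanishes on $A_j$. Put $Y=X_T/X^*$ and $\tilde Z_j=\mathcal E(f_j)Y^{-R_j}$, a multiple of $Z_j$. Testing against stopped integrals shows that the Itô integrand of $\tilde Z_j$ vanishes on $A_j$. The same is true of $\mathcal E(f_j)$. Hence each of $\tilde Z_1,\mathcal E(f_1)$ is uncorrelated with each of $\tilde Z_2,\mathcal E(f_2)$.

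Under the probability $\mathcal E(f_1)\mathcal E(f_2)\hat\mu$, the variable $Y^{-R_j}$ therefore has mean $E\tilde Z_j$, and $Y^{-R_1}Y^{-R_2}$ has mean $E\tilde Z_1\,E\tilde Z_2$. Two strictly decreasing functions of $Y$ are uncorrelated only if $Y$ is constant. So $Y=1$. $\square$

**5. Proof of Theorem 2.3.** After relabeling, $R_1\ne R_2$ and player 1 hands over to player 2 infinitely often. We first build oscillations at these handovers. We then use them to drive a random density with respect to $\nu$ to a point mass.

LEMMA 5.1. *There is $M=M(H)$ with the following property. Given $\varepsilon\in(0,\frac12)$ and a finite set $\mathcal G\subset L^p$, there are real $g_l,g_l'\in L^p$ and integers $k_l\to\infty$ such that:*

(a) *$I_{k_l}\subset A_1$ and $I_{k_l+1}\subset A_2$. On $(0,T)$, the potential $\mathcal Ug_l$ vanishes a.e. off $I_{k_l}$, and $\mathcal U(g_l'-g_l)$ vanishes a.e. off $I_{k_l+1}$.*

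(b) *$g_l$ and $g_l'$ are orthogonal to $\mathcal G$ in $\mathcal H$.*

(c) *$|g_l|_\phi^2-|g_l'|_\phi^2=2\log(1/\varepsilon)$, and $\|g_l\|_p^2+\|g_l'\|_p^2\le M\log(1/\varepsilon)$.*

(d) *$\|P_tg_l\|_p+\|P_tg_l'\|_p\to0$ for each $t<T$.*

*Proof.* We use the operators $\Lambda$ and $\mathcal B$ of the Appendix. Choose nonnegative $h_1\in C_c^\infty(-1,0)$ and $h_2\in C_c^\infty(0,1)$ such that $\bar e_i=\Lambda h_i$ satisfies $|\bar e_i|_\phi=1$. By (7.2),

$$\rho_0:=\langle\bar e_1,\bar e_2\rangle=\int h_2\,\Lambda h_1\,dt<0 .$$

This is where $H>\frac12$ is essential.

Let $t_k$ be the $l$th handover from 1 to 2, and put $k_l=k$. The rescaled functions $\bar e_i^{\,\ell}(t)=\ell^{-H}\bar e_i((t-t_k)/\ell)$ have the same $L^p$ norms and inner products as the $\bar e_i$. As $\ell\to0$ they concentrate at $t_k$. So they tend weakly to zero, and $\|\mathcal B\bar e_i^{\,\ell}-\bar e_i^{\,\ell}\|_p\to0$.

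Let $E_i$ be the space of functions in $L^p$ whose potential vanishes a.e. on $(0,T)\setminus I_{k+i-1}$. For small $\ell$ we have $\mathcal B\bar e_i^{\,\ell}\in E_i$. The map $e\mapsto(\langle e,h\rangle)_{h\in\mathcal G}$ on $E_i$ has finite-dimensional range, hence a bounded right inverse on that range. Its value at $\mathcal B\bar e_i^{\,\ell}$ tends to zero. Subtracting a vanishing correction and normalizing, we obtain unit vectors $e_i\in E_i$, orthogonal to $\mathcal G$, with $\|e_i-\bar e_i^{\,\ell}\|_p\to0$.

Take $\ell$ so small that

$$\rho:=\langle e_1,e_2\rangle\le\rho_0/2,\qquad\|e_i\|_p\le2\|\bar e_i\|_p,\qquad\|P_{t_{k-1}}e_i\|_p\le1/l .$$

With $\lambda=\sqrt{2\log(1/\varepsilon)}/|\rho|$, the functions $g_l=\lambda e_1$ and $g_l'=\lambda(e_1-\rho e_2)$ satisfy (a)–(d). $\square$

Put $\sigma_l=\sin B(g_l)$ and $\sigma_l'=\sin B(g_l')$. Both have mean zero. Since $|g_l|_\phi^2\ge1$, we also have $E\sigma_l^2\ge\frac14$. The next lemma says that $\sigma_l$ is orthogonal to the gains of each player, up to a correction of size $\varepsilon$ for player 1.

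LEMMA 5.2. *Fix $l$ and $j$, and put $s=t_{k_l-1}$. Let $G=\sum_hc_h\mathcal E(h)\in\mathcal X$, where every $h$ is orthogonal to $g_l,g_l'$ and satisfies $\mathcal Uh=0$ a.e. on $A_j\cap(s,T)$. Then $G\psi\in\mathcal N_j$ in each of the following cases:*

- *$j=1$ and $\psi=\sigma_l-\varepsilon\sigma_l'$;*
- *$j=2$ and $\psi=\sigma_l$;*
- *$j>2$ and $\psi\in\{\sigma_l,\sigma_l'\}$.*

*Proof.* Write $\psi=\sum_eb_e\mathcal E(e)$ with $e\in\{\pm\mathrm ig_l,\pm\mathrm ig_l'\}$. Then $\sum b_e=E\psi=0$, and $G\psi=\sum c_hb_e\mathcal E(h+e)$. The sum in (3.3) equals

$$\Big(\sum_hc_h\,\mathcal Uh(t)e^{\langle h,u\rangle}\Big)\Big(\sum_eb_ee^{\langle e,u\rangle}\Big)+\Big(\sum_hc_he^{\langle h,u\rangle}\Big)\Big(\sum_eb_e\,\mathcal Ue(t)e^{\langle e,u\rangle}\Big).$$

Let $t\in A_j$. If $t\le s$, then $\langle e,u\rangle=0$ by (a), so the second bracket vanishes. If $t>s$, the first bracket vanishes.

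By (a), the fourth bracket vanishes term by term unless $j=1$ and $t\in I_{k_l}$. In that case $\mathcal Ug_l(t)=\mathcal Ug_l'(t)$ and $\langle g_l,u\rangle=\langle g_l',u\rangle$. By (c),

$$\sigma_l-\varepsilon\sigma_l'=e^{-|g_l|_\phi^2/2}\operatorname{Im}\big(\mathcal E(\mathrm ig_l)-\mathcal E(\mathrm ig_l')\big),$$

so the terms cancel in pairs. $\square$

The controls that produce $F\sigma_l$ can be made polynomially large in $1/\varepsilon$, however complicated $F$ is.

LEMMA 5.3. *There is $M_1=M_1(H)$ with the following property. Let $F=\sum_hc_h\mathcal E(h)$, with all $h$ in the complex span of $\mathcal G$. Then, for $q\ge2$,*

$$\limsup_{l\to\infty}\|V(F\sigma_l)\|_{(q)}\le c_q\,\varepsilon^{-M_1}\|F\|_{L^{2q}},$$

*where $c_q$ depends only on $q$ and $H$. The same holds for $\sigma_l'$.*

*Proof.* We treat $\sigma_l$; the other case is identical. Write $\sigma_l=\sum b_e\mathcal E(e)$ with $e=\pm\mathrm ig_l$, $|b_e|\le\frac12$ and $\sum b_e=0$. By (b),

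$$\begin{aligned}V(\mathcal E(h)\sigma_l)(t)-\mathcal E(h)V\sigma_l(t)={}&h(t)\sum_eb_e\big[\mathcal E(P_th+P_te)-\mathcal E(P_th)\big]\\&+\sum_eb_e\,e(t)\big[\mathcal E(P_th+P_te)-e^{\langle h,P_te\rangle}\mathcal E(h+P_te)\big].\end{aligned}$$

Put $\omega_l=\max_h\langle|h|,|g_l|\rangle$. It tends to zero by (c), (d) and Hölder's inequality. The $\mathbb D^{1,q}$ norm of the right-hand side is at most

$$c\,|h(t)|\,\|P_tg_l\|_p+c\,|g_l(t)|\big(\|h-P_th\|_p+\omega_l\big),$$

with $c$ independent of $l$ and $t$. The first term tends to zero in $L^p(dt)$ by dominated convergence. The second does so by (c) and (d), because $\|h-P_th\|_p\to0$ as $t\to T$. By (3.1),

$$\|V(F\sigma_l)-FV\sigma_l\|_{(q)}\to0 .$$

Now $|\mathcal E(\pm\mathrm iP_tg_l)|=e^{|P_tg_l|_\phi^2/2}$, and $|P_tg_l|_\phi^2$ is at most a constant times $\log(1/\varepsilon)$. Hence, for a suitable $M_1$ and $c=c(H)$,

$$|V\sigma_l(t)|\le\varepsilon^{-M_1}|g_l(t)|,\qquad [V\sigma_l]_{2q}\le c\,\varepsilon^{-M_1}.$$

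Finally,

$$\delta(1_SFV\sigma_l)=F\,\delta(1_SV\sigma_l)-\langle DF,1_SV\sigma_l\rangle .$$

The last term is $O(\omega_l)$ in $L^q$, uniformly in $S$. Hölder's inequality and (3.1) finish the proof. $\square$

We turn to the densities. Let $\Sigma$ be the convex hull of the support of $\nu$, and write $\nu(\xi)=\int\xi\,d\nu$. A *density* is a nonnegative $\xi\in L^\infty(\nu)$ with $\nu(\xi)=1$. We measure its spread by

$$\alpha(\xi)=\min_{m\in\mathbb R}\nu(d_m\xi),\qquad d_m(y)=\big(|y-m|/|\Sigma|\big)^{1/2}.$$

The minimum is attained at some $m\in\Sigma$, for which $0\le d_m\le1$ on $\Sigma$. So $\alpha\le1$, and $\alpha$ is 1-Lipschitz in the supremum norm. If $z$ is Lipschitz on $\Sigma$, comparison with $z(m)$ gives a constant $c_z$ such that

$$|\nu(z\xi)-z(\nu(y\xi))|\le c_z\alpha(\xi),\qquad|\nu(zu)|\le c_z\alpha(\xi)\ \text{ if }|u|\le\xi\text{ and }\nu(u)=0. \tag{5.1}$$

For $\kappa>0$, let $\mathcal O_\kappa$ be the set of densities with $\operatorname{ess\,inf}\xi>\kappa\alpha(\xi)$. It is open in the hyperplane $\{\nu(\xi)=1\}$, and $\alpha>0$ on it. The lower bound on $\xi$ leaves room for corrections proportional to the spread.

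LEMMA 5.4. *There are absolute constants $\kappa_0,a_0\in(0,\frac12)$ with the following property. For $\kappa\le\kappa_0$ and $\xi\in\mathcal O_\kappa$, there are $u\in L^\infty(\nu)$ and $a\in[a_0,\frac12]$ such that $\nu(u)=0$, $|u|\le\xi/2$, and*

$$\xi+su\in\mathcal O_\kappa,\qquad\alpha(\xi+su)\le(1+as)\alpha(\xi)\qquad\text{for }|s|\le1 .$$

*Proof.* Let $m\in\Sigma$ be a minimizer, and write $d=d_m$ and $\alpha=\alpha(\xi)$. We first show that $\Gamma=\{d\le0.9\,\alpha\}$ carries a definite mass.

Put $r=\alpha^2|\Sigma|$ and $\tau=|y-m|/r$. Comparing $m$ with $m\pm r$ gives $\nu(\omega(\tau)\xi)\le0$, where

$$\omega(\tau)=\sqrt\tau-\tfrac12\big(\sqrt{|\tau-1|}+\sqrt{\tau+1}\big).$$

We have $\omega\ge-1$ everywhere, and $\omega>0$ for $\tau>4/5$. Let $c_1>0$ be the minimum of $\omega$ on $[0.81,4]$. By Markov's inequality, $\{\tau\le4\}$ has $\xi\nu$-mass at least $\frac12$. Since $\Gamma=\{\tau\le0.81\}$, we get $0\ge c_1(\frac12-\nu(\xi1_\Gamma))-\nu(\xi1_\Gamma)$. That is,

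$$\nu(\xi1_\Gamma)\ge c_0:=c_1/(2+2c_1).$$

Take $\kappa_0=\min(c_0/2,1/20)$. The function $\zeta=\xi-\kappa\alpha$ is bounded away from zero, and $\alpha=\nu(d\zeta)/(1-\kappa\nu(d))$. Define

$$\alpha'=\frac{\nu(d\zeta1_\Gamma)}{1-\kappa\nu(d)},\qquad\psi=\zeta1_\Gamma+\kappa\alpha',\qquad b=\nu(\psi).$$

Then $0\le\psi\le\xi$, $\nu(d\psi)=\alpha'$ and $c_0/2\le b\le1$. Also $\alpha'\le0.9\,\alpha b/(1-\kappa)\le\frac{18}{19}\alpha b$.

Put $u=\frac12(b\xi-\psi)$ and $a=\frac12(b-\alpha'/\alpha)$. Then $\nu(u)=0$, $|u|\le\xi/2$, and $a_0:=c_0/76\le a\le\frac12$. Moreover

$$\nu\big(d(\xi+su)\big)=(1+as)\alpha,\qquad\xi+su=\zeta\big(1+\tfrac s2(b-1_\Gamma)\big)+\kappa(1+as)\alpha .$$

The first identity bounds $\alpha(\xi+su)$. The second then gives $\xi+su\in\mathcal O_\kappa$. $\square$

To stay inside $\mathcal X$, we must choose $u$ as a trigonometric polynomial in the earlier randomness. Below, trigonometric polynomials on a torus $\mathbb T^r$ take values in real $L^\infty(\nu)$. Put $\theta_0=1-a_0^2/100$.

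LEMMA 5.5. *Let $\kappa\le\kappa_0$, let $\Xi:\mathbb T^r\to\mathcal O_\kappa$ be a trigonometric polynomial, and let $\vartheta$ be a random point of $\mathbb T^r$. There is a trigonometric polynomial $U$ such that, everywhere on $\mathbb T^r$,*

$$\nu(U)=0,\qquad|U|\le\tfrac23\Xi,\qquad\Xi+sU\in\mathcal O_\kappa\ \text{ for }|s|\le1 .$$

*In addition, for every $\sigma$ independent of $\vartheta$ with $|\sigma|\le1$, $E\sigma=0$ and $E\sigma^2\ge\frac14$,*

$$E\sqrt{\alpha(\Xi(\vartheta)+\sigma U(\vartheta))}\le\theta_0\,E\sqrt{\alpha(\Xi(\vartheta))}. \tag{5.2}$$

*Proof.* Let $\mathcal P$ be the set of pairs $(\xi,u)$ with $\nu(u)=0$, $\operatorname{ess\,inf}(\frac23\xi-|u|)>0$ and $[\xi-u,\xi+u]\subset\mathcal O_\kappa$. It is open in $\{\nu(\xi)=1,\ \nu(u)=0\}$, and it is preserved when $u$ is multiplied by a number in $[0,1]$.

Fix $\eta>0$. Lemma 5.4 and compactness give a finite open cover $(O_i)$ of $\mathbb T^r$, directions $u_i$, and numbers $a_i\in[a_0,\frac12]$ such that, on $O_i$,

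$$(\Xi,u_i)\in\mathcal P,\qquad\alpha(\Xi+su_i)\le(1+a_is)\alpha(\Xi)+\eta\quad\text{for }|s|\le1 .$$

Choose disjoint compact sets $O_i'\subset O_i$ whose union contains $\vartheta$ with probability at least $1-\eta$. Choose continuous $\chi_i:\mathbb T^r\to[0,1]$, equal to 1 on $O_i'$, with disjoint supports contained in the $O_i$.

The range of $(\Xi,\sum\chi_iu_i)$ is a compact subset of $\mathcal P$. Approximating the $\chi_i$ uniformly, we obtain a trigonometric polynomial $U$ within $\eta$ of $\sum\chi_iu_i$ such that $(\Xi,U)\in\mathcal P$ everywhere.

For $|s|\le\frac12$ we have $\sqrt{1+s}\le1+s/2-s^2/16$. So the left side of (5.2) is at most

$$(1-a_0^2/64)\,E\sqrt{\alpha(\Xi(\vartheta))}+\sqrt{2\eta}+\eta .$$

The expectation is positive, so a small $\eta$ gives (5.2). $\square$

*The construction.* Put $z_j(y)=y^{-R_j}$. A nontrivial combination of $1,z_1,z_2$ has at most two positive zeros. Since $\nu$ has at least three support points, these functions are linearly independent in $L^2(\nu)$. Hence there is a bounded $\chi$ with

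$$\nu(\chi)=0,\qquad\nu(z_2\chi)=0,\qquad\nu(z_1\chi)=1 .$$

Fix $\eta_0\in(0,\kappa_0/4)$ with $\theta:=(1+\eta_0)\theta_0<1$. Define

$$\eta_n=\frac{\eta_0}{(n+1)^2},\qquad\kappa_{n+1}=\kappa_n-2\eta_n>0,\qquad\varepsilon_n=\min\Big(\frac14,\frac{\eta_n}{3c_{z_1}\|\chi\|_\infty}\Big).$$

We construct random densities $\xi_n=\Xi_n(\vartheta_n)$, starting from $\xi_0=1$. Here $\Xi_n:\mathbb T^{2n}\to\mathcal O_{\kappa_n}$ is a trigonometric polynomial. The point $\vartheta_n$ lists, modulo $2\pi$, the variables $B(g),B(g')$ for the $n$ pairs chosen so far.

Given $\xi_n$, take $U$ from Lemma 5.5 and write $U_n=U(\vartheta_n)$. Apply Lemma 5.1 with $\varepsilon=\varepsilon_n$, and with $\mathcal G$ consisting of $K$, $f$ and all functions chosen earlier. Take $l$ so large that $I_{k_l}$ comes after all turns used earlier. One further largeness condition will be imposed in (5.5). With $\sigma=\sigma_l$ and $\sigma'=\sigma_l'$, set

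$$\xi_{n+1}=\xi_n+\sigma U_n-\varepsilon_n\sigma'\,\nu(z_1U_n)\,\chi. \tag{5.3}$$

Put $\xi'=\xi_n+\sigma U_n\in\mathcal O_{\kappa_n}$. Since $\xi'\ge\xi_n/3$, we have $\alpha(\xi_n)\le3\alpha(\xi')$. By (5.1), $\|\xi_{n+1}-\xi'\|_\infty\le\eta_n\alpha(\xi')$. Consequently

$$\alpha(\xi_{n+1})\le(1+\eta_n)\alpha(\xi'),\qquad\operatorname{ess\,inf}\xi_{n+1}>(\kappa_n-\eta_n)\alpha(\xi')\ge\kappa_{n+1}\alpha(\xi_{n+1}).$$

These estimates hold at every point of the torus, so the induction continues. By Lemma 5.1(b), $(\sigma,\sigma')$ is independent of $\vartheta_n$. Thus (5.2) and (5.3) give

$$E\sqrt{\alpha(\xi_n)}\le\theta^n,\qquad E\xi_n=1. \tag{5.4}$$

*The terminal law.* Put $Y_n=\nu(y\xi_n)\in\Sigma$. By (5.1) and (5.3), $|Y_{n+1}-Y_n|\le c\,\alpha(\xi_n)$. By (5.4), $Y_n$ converges a.s. to a limit $Y$, and $\alpha(\xi_n)\to0$ a.s. So (5.1) shows that $\nu(z\xi_n)\to z(Y)$ boundedly for every Lipschitz $z$. Taking expectations gives $Ez(Y)=\nu(z)$, so $Y$ has law $\nu$.

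All the chosen functions are orthogonal to $K$ and $f$. Hence $Y$ is independent of $(X^*,L)$. Its law and this independence persist under $\mu=L\hat\mu$.

*The controls.* The variable $X^{(n)}=X^*Y_n$ lies in $\mathcal X$ and has mean $x$. We have $X^{(n+1)}-X^{(n)}=F_n\sigma+F_n'\sigma'$, where

$$F_n=X^*\nu(yU_n),\qquad F_n'=-\varepsilon_nX^*\nu(z_1U_n)\nu(y\chi).$$

These two variables are fixed before $l$ is chosen. By Lemma 5.3, we may take $l$ so large that, for all integers $2\le q\le n+2$,

$$\|VX^{(n+1)}-VX^{(n)}\|_{(q)}\le c_q\varepsilon_n^{-M_1}\big(\|F_n\|_{L^{2q}}+\|F_n'\|_{L^{2q}}\big)+2^{-n}. \tag{5.5}$$

By (5.1), $|F_n|+|F_n'|\le cX^*\alpha(\xi_n)$. Since $\alpha\le1$, Hölder's inequality and (5.4) bound the right side of (5.5) by

$$c_q'(n+1)^{2M_1}\theta^{n/(4q)}+2^{-n}.$$

This is summable for each $q$. As $\delta$ is closed, $VX^{(n)}$ converges to an adapted process $v$ with $\|v\|_{(q)}<\infty$ for all $q$, and $x+\delta(v)=X^*Y$. The controls $v_j=1_{A_j}v$ are admissible, satisfy (2.1), and give $X_T=X^*Y$.

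*Optimality.* By (5.3) and the choice of $\chi$,

$$\nu(z_1\xi_{n+1})-\nu(z_1\xi_n)=\nu(z_1U_n)(\sigma-\varepsilon_n\sigma'),\qquad\nu(z_2\xi_{n+1})-\nu(z_2\xi_n)=\nu(z_2U_n)\,\sigma .$$

For $j>2$, the corresponding increment is a combination of $\sigma$ and $\sigma'$. In every case the coefficients are trigonometric polynomials in $\vartheta_n$.

Multiply such a coefficient by $\mathcal E(f_j)$. The exponents of the product lie in the complex span of $\mathcal G$. Their potentials vanish on $A_j$ after the turns used earlier, by (4.1) and Lemma 5.1(a). So Lemma 5.2 applies. Starting from $\mathcal E(f_j)\in\mathcal N_j$, we find that

$$\mathcal E(f_j)\,\nu(z_j\xi_n)\in\mathcal N_j\quad\text{for all }n .$$

These variables converge in $L^2$ to $\mathcal E(f_j)Y^{-R_j}=Z_j/c_j$. Hence $Z_j\in\mathcal N_j$ for every $j$, and Lemma 3.2 completes the proof of Theorem 2.3. $\square$

*Proof of Corollary 2.4.* (i) Here $K=f=0$ and $\mu=\hat\mu$. The mean must be $x$, because $\delta$ has mean zero. Theorems 2.2 and 2.3 realize the point mass and all the laws with at least three support points.

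Suppose that an equilibrium state takes exactly two positive values. The equilibrium is interior by Lemma 3.2, and each $Z_j$ is a nonconstant affine function of $X_T$. Then (4.2) gives $\mathsf SX_T(P_{t_k}u)=\mathsf SX_T(P_{t_{k-1}}u)$ for every $k$. Letting $k\to\infty$ yields $\mathsf SX_T(u)=\mathsf SX_T(0)$. So $X_T$ is constant, a contradiction.

(ii) By independence, $J_j=J_j^*\,\nu(y^{\gamma_j})$. The set of pairs $(\nu(y^{\gamma_1}),\nu(y^{\gamma_2}))$, over the laws allowed in Theorem 2.3, is convex. For $0<c<1$, its closure contains the following two points:

- $(c^{\gamma_1},c^{\gamma_2})$, obtained by putting almost all the mass near $c$ and the rest far away;
- $(c^{1-\gamma_1},c^{1-\gamma_2})$, obtained by putting mass $c$ near $1/c$ and the rest near zero.

These points trace the two curves that bound the stated region. A convex planar set contains the interior of its closure, and the claim follows. $\square$

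**6. Conclusion.** When the players take turns, different risk aversions no longer rule out an equilibrium. For schedules of the form considered here, and under (A), the interior terminal state is unique exactly when there are finitely many switches. With infinitely many switches there is a continuum of exact equilibria whose gains have bounded moments of all orders. At zero premium we have determined all their terminal laws with compact support in $(0,\infty)$.

The construction uses the accumulation of switches at $T$, through Lemma 5.3. We have not settled the case in which they accumulate only before $T$. We also leave open the game with the drift controls of [2], and the effect of requiring $X_t\ge0$ at all times.

**7. Appendix.** LEMMA 7.1. *There is a bounded linear map $\mathcal B:L^p(\mathbb R)\to L^p$ that fixes functions supported in $[0,T]$ and satisfies $\mathcal U\mathcal Bg=\mathcal Ug$ a.e. on $(0,T)$.*

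*Proof.* Put $a=H-\frac12$. For $y\notin[0,T]$ and $0<s<T$, let

$$b(y,s)=\frac{\sin\pi a}{\pi}\Big(\frac{y(y-T)}{s(T-s)}\Big)^a\frac1{|y-s|}.$$

M. Riesz's balayage formula (see [5], [15]) states that

$$\int_0^T|t-s|^{2H-2}\,b(y,s)\,ds=|t-y|^{2H-2},\qquad0<t<T. \tag{7.1}$$

Define $\mathcal Bg(s)=g(s)+\int_{\mathbb R\setminus[0,T]}b(y,s)g(y)\,dy$ on $[0,T]$. By (7.1), only boundedness needs proof. By symmetry, take $y>T$.

For $y<2T$ and $s>T/2$, the kernel is at most a multiple of $(y'/s')^a/(s'+y')$, where $s'=T-s$ and $y'=y-T$. This kernel is homogeneous of degree $-1$. It is bounded on $L^p(0,\infty)$ by [12, Theorem 319], because $a-1/p=-\frac12$ and $\int_0^\infty r^{-1/2}(1+r)^{-1}dr<\infty$.

Elsewhere, $b(y,s)$ is at most a multiple of $y^{2a-1}(s(T-s))^{-a}$. This rank-one kernel is bounded because $ap<1$ and $(1-2a)/(1-H)=2>1$. $\square$

Let $h$ be a test function or the indicator of a bounded interval. For a suitable constant $c_H>0$, the fractional Laplacian

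$$\Lambda h(t)=c_H\int_{\mathbb R}\frac{h(t)-h(s)}{|t-s|^{2H}}\,ds \tag{7.2}$$

inverts the Riesz potential: $\mathcal U\Lambda h=h$ a.e. [15]. The function $\Lambda h$ is $O(|t|^{-2H})$ at infinity. It is $O(|t-t'|^{1-2H})$ near a jump $t'$ of $h$, and bounded elsewhere. Hence $\Lambda h\in L^p(\mathbb R)$.

COROLLARY 7.2. *Assumption (A) holds if $C=0$, if there are finitely many switches, or if $\sum_k|I_k|^{1-H}<\infty$.*

*Proof.* If $C=0$, take $f=0$. By scaling, $\|\Lambda1_I\|_p=c|I|^{1-H}$ for every interval $I$. Under the summability condition, the series

$$f=\sum_k\frac{C}{R|_{I_k}}\,\mathcal B\Lambda1_{I_k}$$

converges in $L^p$ and satisfies (A). With finitely many switches, use the maximal intervals on which $R$ is constant in place of the turns. $\square$
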